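# How Does Label Noise Help EM Find the Number of Mixture Components?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian mixture with too many components spends the spare ones on sampling noise, and its centers can converge at rate $n^{-1/4}$ instead of $n^{-1/2}$. Stochastic EM (SEM) replaces the soft labels of EM by labels drawn afresh at every iteration. Celeux and Diebolt proposed in 1985 that this noise finds the true number of components from an upper bound. We prove this for Gaussian location mixtures with bounded centers, in any fixed dimension and without a separation condition. From a coarse fit with $K_0$ components, where $K_0$ may be proportional to $n$, SEM reaches exactly the true number in $O(n\log K_0)$ iterations. It keeps that number for exponentially long and estimates every parameter at rate $n^{-1/2}$. The coarse fit can be computed by concave maximization over random centers. From the same start, with constant probability, the center error of EM never falls below order $n^{-1/4}$.

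## 1 Introduction

The EM algorithm [1] is the standard way to fit a mixture, and it is often run with more components than the data contain. The true number is rarely known, and an exactly specified model can have bad local maxima [2]. For well-separated mixtures, extra components provably remove this obstacle for gradient EM [3].

Extra components also have a statistical price. They make the Fisher information singular and slow parameter estimation to $n^{-1/4}$ [4], a rate that EM inherits in the symmetric two-component model [5]. Known remedies add a penalty, a prior, or a rule for merging and pruning [6–9].

An older proposal needs none of these. Celeux and Diebolt [10] sampled a hard label for each observation at each iteration. They reported, on the evidence of simulations, that an upper bound on the number of components then suffices (see also [11]). We know of no proof. Existing theory for SEM treats regular models [12, 13], or shows that one step is close to one step of EM [14]. This leaves the question:

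> *Does resampling the labels, with no other regularization, remove every spurious component and keep every true one?*

### 1.1 Our contributions

We show that it does for Gaussian location mixtures. The guiding idea comes from Huang et al. [15], who study a classifier whose labels are flipped afresh at each gradient step. They control the coefficients that memorize noise by a supermartingale, while concentration across samples protects the signal. We carry this division over to latent labels, with redundant components in the role of memorized noise.

**Theorem 1.1 (Informal).** *Draw $n$ samples from a fixed mixture of $k$ Gaussians, and start from a coarse, over-specified fit with $K_0$ components. (i) **EM** keeps all $K_0$ components, and with constant probability its center error is $\Omega(n^{-1/4})$ forever. (ii) With high probability, **SEM** has exactly $k$ components and error $O(n^{-1/2})$ after $O(n\log K_0)$ iterations.*

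- **Exact model selection by label noise.** A component is discarded only when it receives no sample. The true components may overlap arbitrarily, and the linear dependence of the iteration count on $n$ is necessary.
- **Dynamics of redundant components.** The weight of a redundant component is not a supermartingale, because the likelihood rewards it for fitting noise. We construct a corrected weight in which this reward cancels and label noise leaves a negative drift.

## 2 Problem Setup

**Data generating process.** Let $\Theta\subset\mathbb R^d$ be the closed ball of radius $R$ about the origin, $\Pi$ the projection onto it, and $\phi$ the standard Gaussian density. For a probability measure $G$ on $\Theta$, put $p_G(x)=\int\phi(x-\mu)\,dG(\mu)$.

**Definition 2.1.** The samples $X_1,\dots,X_n$ are i.i.d. from $p^*=p_{G^*}$, where $G^*=\sum_{j=1}^kw_j^*\delta_{\mu_j^*}$ has positive weights and distinct centers in the interior of $\Theta$.

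Positive constants $c,C$ depend only on $(d,R,G^*)$ and may change between lines. Other dependences are shown by subscripts.

**Model and error measures.** A fit is a list of $K$ components $(w_a,\mu_a)$, identified with $G=\sum_aw_a\delta_{\mu_a}$. With $\rho(\mu)=\min_j|\mu-\mu_j^*|$, define
$$h(G)=\|p_G/p^*-1\|_{L^2(p^*)},\qquad M(G)=\int\rho^2\,dG .$$
Thus $h^2$ is the $\chi^2$ divergence, and $\sqrt M$ is the root mean square error of the centers.

**Algorithm 1 (Stochastic EM).** Starting from $G_0$, repeat:

1. Compute $\pi_{ia}=w_a\phi(X_i-\mu_a)/p_G(X_i)$.
2. Independently for each $i$, draw a one-hot label $(z_{ia})_a$ with $\mathbb P(z_{ia}=1)=\pi_{ia}$.
3. Set $w_a'=\frac1n\sum_iz_{ia}$, and discard the components with $w_a'=0$.
4. Set $\mu_a'=\Pi\big(\sum_iz_{ia}X_i/\sum_iz_{ia}\big)$.

Standard EM uses $z_{ia}=\pi_{ia}$ in step 2. The labels of the two algorithms therefore have the same mean.

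## 3 Main results

**Assumption 3.1.** For a sufficiently small constant $\eta$, the initial fit $G_0$ has $K_0\le\eta n$ components and satisfies $h(G_0)\le\eta$. It may depend on the data.

The required accuracy does not shrink with $n$, and it can be reached without knowing $k$. Take the first $K_0=\lceil\sqrt n\rceil$ samples, projected onto $\Theta$, as centers. Maximize the log-likelihood over the weights, which is a concave problem, and mix in a fraction $1/\log n$ of uniform weights. By Lemma B.5, this start meets the hypotheses of both theorems below with probability tending to one.

**Theorem 3.2 (EM keeps fitting noise).** *For $n\ge C$, the following holds with probability at least $c$. From every $G_0$ that satisfies Assumption 3.1 and $M(G_0)\ge C(h(G_0)^2+n^{-1/2})$, every EM iterate $G_t$ has $K_0$ components and*
$$\sqrt{M(G_t)}\ge cn^{-1/4}.$$

**Theorem 3.3 (SEM finds the true mixture).** *Let $\delta\in(0,1)$, $n\ge C_\delta$ and $t_0=C_\delta\,n\log(2K_0)$. Under Assumption 3.1, each of the following holds for SEM with probability at least $1-\delta$.*

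- *The fit $G_t$ has exactly $k$ components for all $t\in[t_0,e^{cn}]$.*
- *At any given $t$ in this range, after relabeling, $\max_j\big(|w_j-w_j^*|+|\mu_j-\mu_j^*|\big)\le C_\delta/\sqrt n$.*

*Conversely, if $G_0$ is $G^*$ with one component split into equal halves, then with probability at least $1-\delta$ no component is discarded in the first $c_\delta n$ iterations.*

**Remark 3.4.** With the start above and $t=\lceil n\log^2n\rceil$, SEM selects $k$ consistently for every mixture in Definition 2.1. Some upper limit on $t$ is unavoidable, since eventually all samples receive the same label. The rate is pointwise in $G^*$, and uniform rates are necessarily slower [16].

**Comparison with over-parameterized gradient EM.** Zhou et al. [3] prove global convergence under separation, with polynomial dependence on $d$. In their limit each fitted component has zero weight or sits at a true center, so duplicates may remain. Theorem 3.3 fixes $d$, but it needs no separation and gives the exact number of components at finite sample size.

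## 4 Proof Sketch

A prime denotes the next iterate, and $\Delta Y=Y'-Y$. One-step expectations are conditional on the data and the current fit.

### 4.1 Signal-noise decomposition

Work in $L^2(p^*)$, with
$$\psi(\mu)=\frac{\phi(\cdot-\mu)}{p^*},\qquad \xi=\frac{p_G}{p^*}-1=\int\psi\,d(G-G^*).$$
Let $P$ project onto the span of $\psi$ and its first derivatives at the true centers. The *signal error* $s=\|P\xi\|$ is the part that $k$ components can correct. The remainder has norm comparable to $M$ and measures *noise fitting*.

We condition on a data event $\mathcal E_B$ from Lemma B.2, where $B\ge1$ is fixed and $n$ is large in terms of $B$. Set
$$\iota=B/\sqrt n,\qquad \varepsilon^2=\begin{cases}\iota^2+K/n&\text{for SEM},\\ \iota^2&\text{for EM},\end{cases}\qquad \bar h=h+\varepsilon .$$
Always $K\le\eta n$. For SEM we assume that all weights are at least $1/n$, as they are after the first step.

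**Proposition 4.1.** *There are a function $H\asymp M^2+s^3$ and a constant $\eta_1$ such that, for both algorithms, every $G$ in the basin $\mathcal B=\{H\le\eta_1\}$ satisfies*
$$\mathbb E\Delta H\le C_1\varepsilon^3-c_1\bar h^3,\qquad \|\Delta H\|_{L^2}\le C(\bar h^{3/2}n^{-1/2}+\bar h^3).$$
*EM never leaves $\mathcal B$. An SEM step leaves it with probability at most $e^{-cn}$, whatever the weights.*

Since $H\le Ch^2$, we can fix $C_2$ so that $H\ge C_2\varepsilon^2$ implies $\mathbb E\Delta H\le-cH^{3/2}$.

### 4.2 Proof Sketch for Theorem 3.2

With constant probability the sample rewards spreading the fitted centers away from the true ones. Lemma B.2 calls this event $\mathcal E'_\gamma$. The reward creates a barrier at $M\asymp n^{-1/2}$.

**Lemma 4.2.** *There is a function $\Gamma$ with $cM-Cs^2\le\Gamma\le CM$ such that, on $\mathcal E'_\gamma$ and for $n\ge C_\gamma$, every EM step from $\mathcal B$ satisfies*
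$$\Delta\Gamma\ge c\,\Gamma/\sqrt n-C\Gamma^2-C\gamma^2/n .$$

### 4.3 Proof Sketch for Theorem 3.3

Let $\tau_0$ be the first time that a component is discarded or the fit leaves $\mathcal B$. Call a component *$L$-light* if $nw_a(\sqrt H+\varepsilon)\le L$.

**First stage.** To leading order, a component gains log-weight within its cluster at one quarter of the rate at which the mean dynamics increases $\rho^2$. Multiplying its weight by $1-\rho^2/4$ cancels this gain. Label noise also moves the center, and the concavity of this factor turns that motion into a negative drift of order $1/n$.

**Lemma 4.3.** *There are $L,b>0$, depending on $B$, with the following property. From any $G\in\mathcal B$ with $K>k$ and $H\le C_2\varepsilon^2$, with probability at least $b$, either $\tau_0$ occurs or some component is $L$-light within $1/(b\varepsilon^2)$ steps.*

**Second stage.** The sample count of a light component behaves like a nearly critical branching process, which dies out with constant probability.

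**Lemma 4.4.** *Let $L\ge1$ and $n\ge C_L$. From any $G\in\mathcal B$ with an $L$-light component, $\mathbb P(\tau_0\le C_L/\varepsilon)\ge c_L$.*

Removing one of $K$ components thus takes $O(n/K)$ expected steps. Summing over $K$ gives the theorem.

## 5 Conclusion and limitation

Fresh label noise removes all redundant components of a Gaussian location mixture and restores the parametric rate, which soft labels with the same mean fail to do.

**Limitations.** We assume a correct model, known covariance, bounded centers and a coarse initial fit. The proposal of [10] also covers unknown covariances and arbitrary starts, which we do not settle. Our constants are not explicit and may grow quickly with $d$. We report no experiments.

# Appendix

## A Additional related works

**Over-specified mixtures.** The lower bound for EM in [5] concerns a symmetric two-component fit to one Gaussian. Theorem 3.2 allows any true mixture and learned weights. Faster local optimization of over-parameterized mixtures is studied in [17]. Lemma B.1 is a form of strong identifiability [4, 18], proved with Hermite moments as in [19]. The bound $\mathcal I(0)\ge cM^3$ below follows the descent-direction arguments of [3, 20].

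**Label noise.** Concave potentials that shrink under label noise appear in [21] for sparse regression. The loss of a component resembles allele loss in the Wright–Fisher model. Our correctors use the classical perturbed test function method, and Appendix E.3 imitates the free-energy identity for Fokker–Planck equations.

## B Preliminary Lemmas

Write $D_j=\mu-\mu_j^*$. Fix $r\le1/2$ such that the balls $\{|D_j|\le4r\}$ are disjoint and lie in $\Theta$. Let $\chi_j$ be a smooth $[0,1]$-valued cutoff, equal to $1$ for $|D_j|\le r$ and to $0$ for $|D_j|\ge2r$. Put $q=\prod_j|D_j|^2$, so that $q\asymp\rho^2$ on $\Theta$, and put $\Psi=(I-P)\psi$.

**Lemma B.1.** *For every probability measure $G$ on $\Theta$, $\|(I-P)\xi\|\asymp M$, and hence $h\asymp s+M$. For every Hilbert-valued $F\in C^2(\Theta)$,*
$$\Big\|\int F\,d(G-G^*)\Big\|\le C\|F\|_{C^2}\,h. \tag{1}$$

*Proof.* Replacing monomials by Hermite polynomials writes any polynomial $Q$ as $Q(\mu)=\langle\hat Q,\psi(\mu)\rangle$. Then $\int Q\,d(G-G^*)=\langle\hat Q,\xi\rangle$. Both $q$ and $\Psi$ vanish with their gradients at the true centers. Therefore $P\hat q=0$, and
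$$cM\le\int q\,dG=\langle\hat q,(I-P)\xi\rangle,\qquad \|(I-P)\xi\|=\Big\|\int\Psi\,dG\Big\|\le CM.$$
For (1) it suffices to treat scalar $F$. Subtract a polynomial of fixed degree that matches $F$ and $\nabla F$ at the true centers. The remainder is at most $C\|F\|_{C^2}\rho^2$. ∎

In particular, $G(|D_j|\le r)=w_j^*+O(h)$ and $|\xi(x)|\le Che^{C|x|}$. Also $(1+\xi(x))^{\pm1}\le Ce^{C|x|}$. The dynamics is driven by
$$u(\mu)=\frac1n\sum_i\frac{\phi(X_i-\mu)}{p_G(X_i)}-1 .$$

**Lemma B.2.** *There is an event $\mathcal E_B$, of probability at least $1-C/B^2-C/n$, on which $\frac1n\sum_ie^{(4R+1)|X_i|}\le C$ and, for all $G$,*
$$u=-\langle\psi,\xi\rangle+O(h^2+\iota)\quad\text{in }C^3(\Theta). \tag{2}$$
*For $\gamma\in(0,1)$ and $n\ge C_\gamma$, there is an event $\mathcal E'_\gamma\subset\mathcal E_C$, of probability at least $c_\gamma$, on which*
$$u=-\langle\psi,\xi\rangle+n^{-1/2}q+O\big(h^2+(\gamma+h)n^{-1/2}\big)\quad\text{in }C^3(\Theta). \tag{3}$$

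*Proof.* The moment bound follows from Chebyshev's inequality.

Let $f_{G,\mu}=\phi(\cdot-\mu)/p_G$. Its reciprocal is a $G$-average of exponentials of affine functions of $x$ with bounded coefficients. So its derivatives, of order at most $3$ in $\mu$ and $d$ in $x$, are bounded by $Ce^{C|x|}$. By (1), those of $f_{G,\mu}-\psi(\mu)$ are bounded by $Che^{C|x|}$.

Let $\mathcal S$ be the Sobolev space with squared norm $\sum_{|\alpha|\le d}\int|\partial^\alpha f|^2e^{-C_0|x|}dx$, with $C_0$ large. The $\mu$-derivatives just considered have $\mathcal S$-norms $O(1)$ and $O(h)$, respectively. By Sobolev embedding on unit balls, evaluation at $x$ has norm at most $Ce^{C_0|x|/2}$. Thus the empirical process $\mathbb G_n$ is a normalized i.i.d. sum in the Hilbert space $\mathcal S^*$, with $\mathbb E\|\mathbb G_n\|^2\le C$.

Using $1/(1+\xi)=1-\xi+\xi^2/(1+\xi)$, we obtain
$$u(\mu)=-\langle\psi(\mu),\xi\rangle+n^{-1/2}\mathbb G_nf_{G,\mu}+O(h^2).$$
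Requiring $\|\mathbb G_n\|\le B$ gives (2). Requiring $\|\mathbb G_n-\langle\hat q,\cdot\rangle\|<\gamma$ gives (3).

By the Hilbert space central limit theorem, $\mathbb G_n$ converges to a Gaussian whose support is the annihilator of the constants. This support contains $\langle\hat q,\cdot\rangle$, since $\langle\hat q,1\rangle=\int q\,dG^*=0$. So the last event has probability bounded below. ∎

From now on we work on $\mathcal E_B$, with $\bar h$ below a small constant. Then $\|u\|_{C^3}\le C\bar h\le1/4$. We write $Y=O_*(b)$ if $\|Y\|_{L^p}\le C_pb$ for all finite $p$.

For a component $(w,\mu)=(w_a,\mu_a)$, put
$$V=\frac1n\sum_iz_{ia}(X_i-\mu),\qquad J=|V|^2/w',$$
so that $\mu'=\Pi(\mu+V/w')$. When $w'=0$, ratios with denominator $w'$ are zero.

Call $F$ *admissible* if it is smooth on $\mathbb R^d$, has bounded derivatives, and satisfies $F\circ\Pi=F$. Call it *flat* if in addition $F$ and $\nabla F$ vanish at the true centers.

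**Lemma B.3.** *We have $\mathbb Ew'=w(1+u(\mu))$ and $\mathbb EV=w\nabla u(\mu)$. The centered parts of $w'$ and $V$ are $O_*(\sqrt{w/n})$, and*
$$J=O_*\big(w|\nabla u(\mu)|^2+1/n\big),\qquad V/w'=O_*\big(\bar h+(nw)^{-1/2}\big).$$
*Write $w'F(\mu')=w'F(\mu)+\nabla F(\mu)V+S_F$. Then $S_F=O_F(J+\rho|V|)$ for smooth $F$, and $S_F=O_F(J)$ for admissible $F$. For SEM and admissible $F$,*
$$\mathbb ES_F=\frac{\operatorname{tr}\nabla^2F(\mu)}{2n}+O_F\Big(w|\nabla u(\mu)|^2+\frac{\bar h+w+(nw)^{-1/2}}n\Big). \tag{4}$$
*For EM, the centered parts vanish and $J\le Cw|\nabla u(\mu)|^2$.*

*Proof.* The means follow by differentiating $u$. With $\Lambda_i=e^{2R|X_i|+R^2}$, we have $w/\Lambda_i\le\pi_{ia}\le w\Lambda_i$. Hence $\sum_i\pi_{ia}(1+|X_i|)^p\le C_pnw$, and Rosenthal's inequality with $nw\ge1$ bounds the centered parts.

Chernoff's bound gives $\mathbb P(w'<w/2)\le e^{-cnw}$. Therefore $1/w'\le2/w+n\mathbf 1\{w'<w/2\}=O_*(1/w)$, which bounds $J$ and $V/w'$.

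The bounds on $S_F$ are Taylor's theorem. The projection acts only if $\rho+|V|/w'\ge4r$, and it then changes $w'(\mu'-\mu)$ by at most $2|V|$.

For (4), expand one order further: $S_F=\nabla^2F(\mu)[V,V]/(2w')+O_F(J|V|/w')$. Replacing $w'$ by $w$ in the first term costs $O_F(J|\Delta w|/w)$. Finally,
$$\operatorname{Cov}V=\frac1{n^2}\sum_i\pi_{ia}(1-\pi_{ia})(X_i-\mu)(X_i-\mu)^\top=\frac wn\big[(1+u)I+\nabla^2u+O(w)\big].\qquad∎$$

The centered part of $\sum_a[w_a'F(\mu_a)+\nabla F(\mu_a)V_a]$ is a sum over $i$ of independent terms of size $O_F((1+|X_i|)/n)$. It is therefore $O_*(n^{-1/2})$, and its second moment is at most $\frac Cn\int(\|F\|^2+\|\nabla F\|^2)dG$. Also $\sum_aJ_a=O_*(\bar h^2)$, and Cauchy–Schwarz gives $\sum_a\rho_a|V_a|=O_*(\sqrt M\,\bar h)$. For fixed smooth $F$, it follows that
$$\Delta\int F\,dG=\int(uF+\nabla u\cdot\nabla F)\,dG+O_*(n^{-1/2}+\bar h^{3/2}). \tag{5}$$
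For EM the term $n^{-1/2}$ is absent.

We also need anti-concentration. Suppose that $\Xi$ has variance at least $\sigma^2$ and fourth central moment at most $\beta\sigma^4$. The Paley–Zygmund inequality for $\Xi^2$ gives $\mathbb P(|\Xi|\ge\sigma/2)\ge1/(16\beta)$. For SEM with $w\le c$, we have $\operatorname{Var}w'\ge w/(2n)$, so
$$\mathbb P\big(|\Delta w|\ge\tfrac13\sqrt{w/n}\big)\ge c. \tag{6}$$
By Chebyshev's inequality, such bounds survive an additive error whose $L^2$ norm is a small enough multiple of the threshold. They pass to square roots through $|\Delta\sqrt Y|\ge\min(|\Delta Y|,Y)/(3\sqrt Y)$.

**Lemma B.4.** *Let $Z_t\ge0$ be a bounded adapted process and $\tau$ a stopping time. Let $\beta\ge2$, $Z_0\le\ell$ and $\ell\sqrt n\ge6\beta^3$. Suppose that whenever $t<\tau$ and $Z_t<1.2\ell$, one of the following holds:*

1. *$\mathbb E\Delta Z\le-1/(\beta n\ell)$;*
2. *$\mathbb E\Delta Z\le\beta/(n\ell)$ and $\mathbb P\big(|\Delta Z|\ge1/(\beta\sqrt n)\big)\ge1/\beta$.*

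*Then $\mathbb P(\tau\le C_\beta n\ell^2)\ge c_\beta$.*

*Proof.* Put $\lambda=6\beta^4$ and $\Phi(z)=1-e^{-\lambda z/\ell}$. The inequality
$$e^{-z}-1+z\ge\min(z^2,1)/3 \tag{7}$$
gives $\mathbb E\Delta\Phi(Z)\le-e^{-2\lambda}/(n\ell^2)$ in both cases.

Let $\tau'$ be the minimum of $\tau$ and the first time that $Z_t\ge1.2\ell$. Optional stopping gives $\mathbb E\tau'\le e^{2\lambda}n\ell^2$ and
$$\mathbb P(Z_{\tau'}\ge1.2\ell)\le\Phi(\ell)/\Phi(1.2\ell)\le1-e^{-\lambda}/2.$$
By Markov's inequality, $\mathbb P(\tau\le4e^{3\lambda}n\ell^2)\ge e^{-\lambda}/4$. ∎

**Lemma B.5.** *Let $\gamma\le r$. Take the centers $\Pi X_1,\dots,\Pi X_{K_0}$ with weights $(1-\gamma)\hat w+\gamma/K_0$, where $\hat w$ maximizes the likelihood. On $\mathcal E_B$, outside an event of probability $Ce^{-cK_0\gamma^d}$, this fit has $h\le C(\gamma+\sqrt\iota)$ and $M\ge c\gamma$.*

*Proof.* Outside such an event, a constant fraction of the centers have $\rho\ge r$, which bounds $M$. Each true center also has a chosen center within distance $\gamma$. So some $\tilde G$ on the chosen centers has $h(\tilde G)\le C\gamma$.

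Let $\hat G$ have weights $\hat w$. First-order optimality gives $\int u_{\hat G}\,d\tilde G\le0$. Since $\hat\xi$ and $\tilde\xi$ have mean zero under $p^*$,
$$C\iota\ge\mathbb E_{p^*}\frac{\tilde\xi-\hat\xi}{1+\hat\xi}=\mathbb E_{p^*}\frac{\hat\xi(\hat\xi-\tilde\xi)}{1+\hat\xi}\ge\frac12\mathbb E_{p^*}\frac{\hat\xi^2-\tilde\xi^2}{1+\hat\xi}\ge c\,h(\hat G)^2-C\gamma^2.$$
The last step uses Cauchy–Schwarz and $\mathbb E_{p^*}\hat\xi^2(1+\hat\xi)\le Ch(\hat G)^2$. Mixing in the uniform weights changes $h$ by $O(\gamma)$. ∎

## C Proof of Proposition 4.1

**Signal.** Define the operator $\mathcal K=\int(\psi\otimes\psi+\sum_l\partial_l\psi\otimes\partial_l\psi)\,dG^*$. It is positive definite on the range of $P$ and vanishes on its orthogonal complement. Bessel's inequality for the functions $1$ and $x-\mu_j^*$ under each $N(\mu_j^*,I)$ gives $\mathcal K\preceq I$.

Apply (5) to $F=P\psi$, replace $G$ by $G^*$ using (1), and substitute (2). This gives
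$$P\xi'=(I-\mathcal K)P\xi+O_*(\iota+\bar h^{3/2}),\qquad \mathbb E\Delta s^3\le-cs^3+C(\iota^3+\bar h^4). \tag{8}$$

**Noise.** Put $g=\langle\Psi,\xi\rangle$ and $\zeta=s+\iota+h^2$. Then
$$\|u+g\|_{C^3}\le C\zeta,\qquad\|g\|_{C^3}\le CM,\qquad|g|\le CM\rho^2,\qquad|\nabla g|\le CM\rho.$$
Hence $\int|\nabla u|^2dG\le C\zeta\bar h$. For flat $F$, the contribution of $u+g$ to the integrand of (5) vanishes at the true centers, so by (1) its integral is $O_F(\zeta h)$. Lemma B.3 and the second moment bound after it give
$$\mathbb E\Delta\!\int\! F\,dG=-\!\int(gF+\nabla g\cdot\nabla F)\,dG+O_F(\zeta\bar h+\varepsilon^2),\qquad \mathbb E\Big\|\Delta\!\int\! F\,dG\Big\|^2\le C_F\Big(\frac Mn+\bar h^4\Big). \tag{9}$$

Define the dissipation
$$\mathcal I(\theta)=\int g^2dG+\int_{\theta<\rho\le2r}|\nabla g|^2dG.$$
Near $\mu_j^*$ we have $g=\frac12\nabla g\cdot D_j+O(M\rho^3)$. Splitting at radius $b\le r$ and using Cauchy–Schwarz,
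$$cM^2\le\|(I-P)\xi\|^2=\int g\,dG\le CbM^2+(1+b^{-1})\sqrt{M\,\mathcal I(0)}.$$
A small constant $b$ gives $\mathcal I(0)\ge cM^3$.

To handle the projection, let $\theta\le r$ and $\sigma_\theta(\mu)=\varsigma(|\mu|)\mu/|\mu|$. Here $\varsigma$ is smooth, is the identity on $[0,R-\theta]$, is constant on $[R,\infty)$, and has derivative in $[0,1]$. The map $\sigma_\theta$ moves points of $\Theta$ by at most $\theta$ and fixes $\{\rho\le3r\}$. Its Jacobian is symmetric with eigenvalues in $[0,1]$.

The function $\Psi_\theta=\Psi\circ\sigma_\theta$ is flat, and $v_\theta=\int\Psi_\theta\,dG$ is within $C\theta M$ of $(I-P)\xi$. So $\tilde g=\langle\Psi_\theta,v_\theta\rangle$ satisfies $|\tilde g-g|\le C\theta M\rho^2$ and $|\nabla\tilde g-(\nabla\sigma_\theta)\nabla g|\le C\theta M\rho$. Therefore
$$\int(g\tilde g+\nabla g\cdot\nabla\tilde g)\,dG\ge\mathcal I(0)-C\theta M^3. \tag{10}$$
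Let $v=v_\theta$ for a small constant $\theta$. Then $\|v\|\asymp M$, and (9) and (10) give
$$\langle v,\mathbb E\Delta v\rangle\le-cM^3+CM(\zeta\bar h+\varepsilon^2). \tag{11}$$
By (9) and Young's inequality, $\mathbb E\Delta\|v\|^2\le-cM^3+C(s^3+\varepsilon^3+\bar h^4)$.

Set $H=\|v\|^2+C's^3$ with $C'$ large, so that $ch^3\le H\le Ch^2$. Adding (8) gives the drift bound once $\eta_1$ and $\eta$ are small. The $L^2$ bound follows from (9), from $s'=O_*(\bar h)$, and from $\Delta v=O_*(\bar h^{3/2})$. The last estimate comes from summing Lemma B.3 over the components.

**Staying in the basin.** For large $n$, the EM update of $G\in\mathcal B$ satisfies
$$H^{\rm EM}\le H-cH^{3/2}+C_1\iota^3\le\eta_1-c\eta_1^{3/2}/2.$$
The functions $\psi$, $\Psi_\theta$ and $\Pi$ are Lipschitz, and $|\mathbb EV|\le C\,\mathbb Ew'$. So the SEM update satisfies $|H'-H^{\rm EM}|\le CY$, where
$$Y=\sum_a\big(|w_a'-\mathbb Ew_a'|+|V_a-\mathbb EV_a|\big).$$
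Second moments give $\mathbb EY\le C\sqrt{K/n}\le C\sqrt\eta$ for arbitrary weights. Changing label $i$ changes $Y$ by at most $C(1+|X_i|)/n$. For $\eta$ small relative to $\eta_1$, McDiarmid's inequality gives the bound $e^{-cn}$. Such an $\eta$ also ensures $G_0\in\mathcal B$. ∎

## D Standard EM Keeps Fitting Noise

**Proof of Lemma 4.2.** Repeat the derivation of (8) using (3). Since $q$ and $\nabla q$ vanish at the true centers,
$$\Delta s^2\le-cs^2+C(\gamma^2/n+\bar h^3).$$

Let $\tilde q=q\circ\sigma_\theta$ and $\tilde M=\int\tilde q\,dG\asymp M$. For a small constant $\theta$, we have $q\tilde q+\nabla q\cdot\nabla\tilde q\ge c\rho^2$. Indeed, $\tilde q=q$ on $\{\rho\le3r\}$. Elsewhere the first term is at least $c$ and the second is at least $-C\theta$.

By (3), $u-n^{-1/2}q$ has $C^3$ norm $O(h+\gamma n^{-1/2})$. Lemma B.3 and (1) therefore give
$$\Delta\tilde M\ge c\tilde M/\sqrt n-C(h^2+\gamma^2/n).$$
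Take $\Gamma=\tilde M-C''s^2$ with $C''$ large. For small $\eta_1$ and large $n$,
$$\Delta\Gamma\ge c\Gamma/\sqrt n+s^2-C\tilde M^2-C\gamma^2/n.$$
Finally use $\tilde M^2\le2\Gamma^2+Cs^4$ and absorb the $s^4$ term into $s^2$. ∎

**Proof of Theorem 3.2.** With the constants of Lemma 4.2, the map $z\mapsto z+cz/\sqrt n-Cz^2-C\gamma^2/n$ is increasing on the range of $\Gamma$ over $\mathcal B$. For a small constant $\gamma$, it does not decrease $z_0=c/(2C\sqrt n)$. The hypothesis gives $\Gamma(G_0)\ge z_0$, so on $\mathcal E'_\gamma$ we have $CM(G_t)\ge\Gamma(G_t)\ge z_0$ for all $t$. No component is discarded, because EM keeps all weights positive. ∎

## E Stochastic EM Finds the True Mixture

### E.1 The corrected weight

Define
$$f=1+\sum_j\chi_j\Big(\frac{1-|D_j|^2/4}{w_j^*}-1\Big),\qquad \alpha_j=\frac{\int\chi_j\,dG}{w_j^*}-1,\qquad m_j=\frac{\int\chi_jD_j\,dG}{w_j^*}.$$
Collect $\omega=(\alpha_j,m_j)_j$ and $\mathbf f=(f\chi_j,\frac12f\chi_jD_j)_j$, and put $F_G=f-\omega\cdot\mathbf f$. The *corrected weight* of a component is $y=wF_G(\mu)$.

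By (1), $|\omega|\le Ch$, so $y\asymp w$ on $\mathcal B$. Outside $\mathcal B$ set $y=0$. Exit has probability at most $e^{-cn}$, so this convention affects none of the estimates. Let
$$\mathcal R=uf+\nabla u\cdot\nabla f-f\sum_j\chi_j\big(u(\mu_j^*)+\tfrac12\nabla u(\mu_j^*)\cdot D_j\big).$$

**Lemma E.1.** *On $\mathcal B$, we have $\Delta\omega=O_*(\zeta+\bar h^{3/2})$, $|\mathbb E\Delta y|\le C\bar h^2$, and*
$$|\mathcal R|\le C\bar h\rho^3,\qquad|\mathcal R|\le C\big(|g|+|\nabla g|\mathbf 1\{\rho\le2r\}+\zeta\big), \tag{12}$$
$$\mathbb E\Delta y\le-\frac1{8n}+w|\mathcal R(\mu)|+Cw\bar h^2+\frac Cn\big(\rho+(nw)^{-1/2}\big), \tag{13}$$
$$\Delta y=F_G(\mu)\Delta w-w\,\mathbf f(\mu)\cdot\Delta\omega+O_*\big((\rho+\bar h)(w\bar h+\sqrt{w/n})+1/n\big). \tag{14}$$

*Proof.* For $|D_j|\le r$ we have $\nabla f=-\frac12fD_j+O(\rho^3)$. Hence
$$\mathcal R=f\big[u(\mu)-u(\mu_j^*)-\tfrac12(\nabla u(\mu)+\nabla u(\mu_j^*))\cdot D_j\big]+O(\bar h\rho^3).$$
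The bracket is the error of the trapezoid rule, which is $O(\bar h\rho^3)$. For $\rho>r$ the first bound in (12) is immediate. The second follows from $\|u+g\|_{C^1}\le C\zeta$.

Lemma B.3 and (1) give $\mathbb E\Delta\omega=(u(\mu_j^*),\nabla u(\mu_j^*))_j+O(\bar h^2)$, and (5) gives the bound on $\Delta\omega$. We also have the identity
$$\Delta y=F_G(\mu)\Delta w+\nabla F_G(\mu)V+S_{F_G}-w\,\mathbf f(\mu)\cdot\Delta\omega-\Delta(w\mathbf f(\mu))\cdot\Delta\omega .$$
Here $|\nabla F_G|\le C(\rho+h)$ and $\Delta(w\mathbf f(\mu))=O_*(w\bar h+\sqrt{w/n})$, which proves (14).

The first, second and fourth terms have total mean $w\mathcal R(\mu)+O(w\bar h^2)$. The last has mean at most $C\bar h(w\bar h+\sqrt{w/n})\le\frac1{16n}+Cw\bar h^2$ in absolute value. For the third, use (4) with $\operatorname{tr}\nabla^2F_G\le-\frac12+C(\rho+h)$, and take $\bar h$ small enough that the terms $C\bar h/n$ total at most $\frac1{16n}$. This proves (13). The same estimates, with $w\rho^2\le Ch$, bound $|\mathbb E\Delta y|$. ∎

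### E.2 Proof of Lemma 4.3 for few components

Suppose $k<K\le K_*$, where $K_*$ is the threshold supplied by Appendix E.3. In this subsection constants may depend on $B$ and $K_*$, so $\varepsilon\asymp n^{-1/2}$.

Two components share a nearest true center. Follow the lighter one, $a$, whose corrected weight starts at $y\le\frac12+Ch$. Put
$$x=\bar h/\varepsilon,\qquad U=H/\varepsilon,\qquad \kappa=\frac1{16C_1n\varepsilon^2},\qquad W=y+\kappa U,\qquad Z=\sqrt W+U.$$
For large $n$, $Z_0\le\ell:=3/4$. Let $\tau$ be the minimum of $\tau_0$ and the first time that $W\le L_1\varepsilon$, where $L_1$ is a large constant. At the latter time $w\le CL_1\varepsilon$ and $H\le CL_1\varepsilon^2$, so $a$ is $L$-light for a constant $L$. It remains to verify the hypotheses of Lemma B.4.

**Drift.** By (12), (13) and Proposition 4.1,
$$\mathbb E\Delta W\le-\frac1{16n}-\kappa c_1x^3\varepsilon^2+C\big(\rho+(nw)^{-1/2}+w\big)x^2\varepsilon^2.$$
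This is negative when $x$ exceeds a constant $x_1$. If $x\le x_1$, then $U\le C\varepsilon$, so before $\tau$ we have $w\ge cL_1\varepsilon$ and $\rho^2\le M/w\le C/L_1$. For large $L_1$ and $n$, both cases give $\mathbb E\Delta W\le Cwx^2\varepsilon^2$. By concavity,
$$\mathbb E\Delta Z\le\varepsilon^2(Cx^2+C_1-c_1x^3).$$
This is always at most $C/n$, and it is at most $-1/n$ when $x$ exceeds a constant $x_2$.

**Fluctuation.** Suppose $x\le x_2$ and $Z<0.9$. As before, $W\asymp w\ge cL_1\varepsilon$, and $\mu$ is within $CL_1^{-1/2}$ of some $\mu_j^*$. Since $y\le0.81$, we have $w\le0.85w_j^*$. So another component $a'$ in $\{|D_j|\le r\}$ has weight at least $w_j^*/(10K_*)$.

Lemma B.3 gives $w_j^*\Delta\alpha_j=\sum_b\chi_j(\mu_b)\Delta w_b+O_*(\varepsilon^{3/2})$, and Proposition 4.1 gives $\|\Delta U\|_{L^2}\le C\varepsilon^{3/2}$. By (14), $\Delta W$ is within $CL_1^{-1/2}\sqrt{w/n}$ in $L^2$ of
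$$\Xi=\frac1{w_j^*}\Big(\Delta w_a-\frac w{w_j^*}\sum_b\chi_j(\mu_b)\Delta w_b\Big).$$
This is a sum of independent functions of the labels. Changing one label from $a'$ to $a$ increases it by at least $1/n$. Hence
$$\operatorname{Var}\Xi\ge n^{-2}\sum_i\pi_{ia}\pi_{ia'}\ge ww_{a'}n^{-2}\sum_i\Lambda_i^{-2}\ge cw/n,$$
where the last step is Jensen's inequality. The centered part of $\Xi$ is $O_*(\sqrt{w/n})$.

For large $L_1$, Paley–Zygmund now gives $\mathbb P(|\Delta W|\ge c\sqrt{W/n})\ge c$. Since $\|\Delta U\|_{L^2}=O(n^{-3/4})$, it follows that $\mathbb P(|\Delta Z|\ge c/\sqrt n)\ge c$. Lemma B.4 applies. ∎

### E.3 Proof of Lemma 4.3 for many components

Let $T=\lceil T_0\varepsilon^{-2}\rceil$, where the constant $T_0\ge1$ is chosen at the end. We claim that for some $K_*$ and $L$, and all $K>K_*$, with probability at least $1/4$ either $\tau_0$ occurs or some component is $L$-light by time $T$.

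Suppose not. Then there is a sequence of counterexamples (sample size, data in $\mathcal E_B$, starting fit) with $K\to\infty$ and $L\to\infty$. All $o(\cdot)$ terms refer to this sequence, with any auxiliary $\theta$ held fixed. We have $\varepsilon^2\sim K/n$ and $\iota=o(\varepsilon)$. The smallest initial component is not $L$-light, so $L\le C/\varepsilon$ and $\varepsilon\to0$.

Let $\tau$ be the minimum of $T$, $\tau_0$, and the first time that some component is $L$-light or $H>\sqrt\varepsilon$. Proposition 4.1 gives $\mathbb EH_\tau\le CT_0\varepsilon$, so eventually $\mathbb P(\tau=T)\ge1/2$. Before $\tau$,
$$\bar h=o(1),\qquad\frac1{nw_a}\le\frac{C\bar h}L,\qquad\frac1n\sum_a\rho_a\le\varepsilon\Big(\frac{C\bar hM}L\Big)^{1/2}=o(\varepsilon\bar h). \tag{15}$$

Write $\operatorname{av}[Y]=T^{-1}\mathbb E\sum_{t<\tau}Y_t$. Then $\operatorname{av}[1]\ge1/2$, and every potential $\Phi$ satisfies $\operatorname{av}[\mathbb E\Delta\Phi]=\mathbb E(\Phi_\tau-\Phi_0)/T$.

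**Step 1: moments.** The potentials $H$ and $s^3$ give
$$\operatorname{av}[\bar h^3]\le C\varepsilon^3,\qquad\operatorname{av}[\zeta^3]=o(\varepsilon^3).$$
For $p=2,3$, let $\mathrm{neg}_p$ denote a term bounded by $C_\theta\zeta\bar h^{p-1}+o(\bar h^p)$. By Hölder's inequality, its average is $o(\varepsilon^p)$.

The function $\Phi=(\|v\|-C'\varepsilon)_+^2$ is the squared distance from $v$ to a ball, so its gradient is $2$-Lipschitz. For large $C'$, (9) and (11) give
$$\mathbb E\Delta\Phi\le-cM^3\mathbf 1\{\|v\|\ge2C'\varepsilon\}+\mathrm{neg}_3.$$
Since $\bar h\le C(s+M)+\varepsilon$, there is a constant $C_3$ with
$$\operatorname{av}\big[\bar h^3\mathbf 1\{\bar h>C_3\varepsilon\}\big]=o(\varepsilon^3). \tag{16}$$

**Step 2: total dissipation.** Put $\nu_j=\frac1n\sum_a\chi_j(\mu_a)\le\varepsilon^2$ and $A_j=\nabla^2g(\mu_j^*)$, so that $\|A_j\|\le C\bar h$. By (4) and (15), for flat $F$ the expansion (9) sharpens to
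$$\mathbb E\Delta\!\int\! F\,dG=-\!\int(gF+\nabla g\cdot\nabla F)\,dG+\frac12\sum_j\nu_j\operatorname{tr}\nabla^2F(\mu_j^*)+\mathrm{neg}_2. \tag{17}$$
Take $F=\Psi_\theta$, use (10), and average the increment of $\|v_\theta\|^2$. This gives
$$\operatorname{av}[\mathcal I(0)]\le\frac12\sum_j\operatorname{av}[\nu_j\operatorname{tr}A_j]+C\theta\varepsilon^3+o(\varepsilon^3). \tag{18}$$

**Step 3: dissipation occurs near the true centers.** Fix $j$ and drop its index. Let $\chi^\theta$ be a smooth $[0,1]$-valued cutoff that equals $1$ near $\mu_j^*$, vanishes for $|D|\ge\theta$, and satisfies $|D||\nabla\chi^\theta|\le\theta$. A slowly varying function of $\log|D|$ will do. For $\Sigma=\int\chi^\theta DD^\top dG$, equations (17) and (9) give
$$\mathbb E\Delta\Sigma=-A\Sigma-\Sigma A+\nu I+O(\theta\bar h^2)+\mathrm{neg}_2,\qquad\mathbb E\|\Delta\Sigma\|^2=o(\bar h^3).$$

Put $N=(\Sigma+\sqrt\theta\varepsilon I)^{-1}$ and $\mathcal L=\log\det\big(I+\Sigma/(\sqrt\theta\varepsilon)\big)$. Then
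$$0\le\mathcal L\le C_\theta\min\{\bar h/\varepsilon,\log(1/\varepsilon)\},\qquad|\Delta\mathcal L|\le C_\theta\|\Delta\Sigma\|/\varepsilon,$$
and $\Delta\mathcal L=\operatorname{tr}(N\Delta\Sigma)+O_\theta(\|\Delta\Sigma\|^2/\varepsilon^2)$.

The coefficient $\nu$ moves slowly. The identity $V/w'=V/w-(V/w')\Delta w/w$, with Lemma B.3 and (15), gives $|\mathbb E[V/w']|\le C\bar h$. Also $\mathbb E|V/w'|^2=o(\bar h)$. Since $|\nabla\chi_j|\le C\rho$, we obtain $|\mathbb E\Delta\nu|=o(\varepsilon\bar h^2)$ and $\|\Delta\nu\|_{L^2}=o(\varepsilon^2\bar h^{1/2})$. Consequently,
$$\mathbb E\Delta(\nu\mathcal L)=\nu\operatorname{tr}(N\,\mathbb E\Delta\Sigma)+o(\bar h^3).$$
The left side has average $o(\varepsilon^3)$, and $\nu\|N\|\le\varepsilon/\sqrt\theta$. Therefore
$$\operatorname{av}[\nu^2\operatorname{tr}N]=2\operatorname{av}[\nu\operatorname{tr}(N\Sigma A)]+O(\sqrt\theta\varepsilon^3)+o(\varepsilon^3)\le C\varepsilon^3. \tag{19}$$

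Expanding $\operatorname{tr}[(A-\nu N/2)\Sigma(A-\nu N/2)]\ge0$ and using $N\Sigma N\preceq N$ gives
$$\operatorname{tr}(A\Sigma A)\ge\nu\operatorname{tr}(N\Sigma A)-\tfrac14\nu^2\operatorname{tr}N.$$
Also $I-N\Sigma=\sqrt\theta\varepsilon N\preceq I$, so
$$\nu\,|\operatorname{tr}((I-N\Sigma)A)|\le C\bar h\big(\sqrt\theta\,\varepsilon\,\nu^2\operatorname{tr}N\big)^{1/2}.$$
With (19) and Cauchy–Schwarz, these two inequalities yield
$$\operatorname{av}[\operatorname{tr}(A\Sigma A)]\ge\tfrac12\operatorname{av}[\nu\operatorname{tr}A]-C\theta^{1/4}\varepsilon^3-o(\varepsilon^3).$$

Now $\int_{|D|\le\theta}|\nabla g|^2dG\ge\operatorname{tr}(A\Sigma A)-C\theta\bar h^3$. Summing over $j$ and subtracting from (18) gives $\operatorname{av}[\mathcal I(\theta)]\le C\theta^{1/4}\varepsilon^3+o(\varepsilon^3)$. Since $\mathcal I$ is nonincreasing in $\theta$, in fact $\operatorname{av}[\mathcal I(\theta)]=o(\varepsilon^3)$ for every fixed $\theta>0$.

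Use the first bound of (12) on $\{\rho\le\theta\}$ and the second elsewhere:
$$\int|\mathcal R|\,dG\le C\theta\bar h^2+C\theta^{-1}\sqrt{\bar h\,\mathcal I(\theta)}+C\theta^{-2}\bar h\zeta.$$
As $\theta$ is arbitrary,
$$\operatorname{av}\Big[\int|\mathcal R|\,dG\Big]=o(\varepsilon^2). \tag{20}$$

**Step 4: a bounded potential with negative drift.** For a constant $\lambda\ge1$, let
$$\varphi(y)=\frac{1-e^{-\lambda Ky}}{\lambda K},\qquad\Phi=\sum_a\varphi(y_a)\in[0,1].$$
By (7),
$$\mathbb E\Delta\varphi(y)\le e^{-\lambda Ky}\Big(\mathbb E\Delta y-\frac{\mathbb E\min\{(\lambda K\Delta y)^2,1\}}{3\lambda K}\Big).$$
Insert (13) and sum over the components. At least half of them have $Kw\le2$, so the terms $-1/(8n)$ contribute at most $-2c_\lambda\varepsilon^2$. By (15) and (20), the terms containing $\mathcal R$, $\rho$ and $(nw)^{-1/2}$ have average $o(\varepsilon^2)$.

It remains to treat the terms $Cw\bar h^2$. Fix a small $\theta$ and take the following cases in order.

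- **Times with $\bar h>C_3\varepsilon$ or $\zeta>\theta\varepsilon$.** Their average contribution is $o(\varepsilon^2)$, by Step 1.
- **Components with $\rho>\theta$.** Their total weight is at most $M/\theta^2=o(1)$, so they contribute $o(\varepsilon^2)$.
- **Components with $Kw>1/\theta$.** Because of the factor $e^{-\lambda Ky}$, they contribute at most $C\varepsilon^2\theta^{-1}e^{-c/\theta}$.
- **All other components.** Here $w\varepsilon\le2\theta^{-1/2}\sqrt{w/n}$, so (14) gives $\Delta y=F_G(\mu)\Delta w+O_*\big((\sqrt\theta+o(1))\sqrt{w/n}\big)$. By (6), $\mathbb P(|\Delta y|\ge c\sqrt{w/n})\ge c$, with $c$ independent of small $\theta$. Since $\lambda K\sqrt{w/n}=o(1)$, the concavity term is at least $c\lambda w\varepsilon^2$. For a large constant $\lambda$, it cancels $Cw\bar h^2$.

Choose $\lambda$ as in the last case. Then choose $\theta$ so that the third case contributes at most $c_\lambda\varepsilon^2$. We obtain
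$$-\varepsilon^2/T_0\le\operatorname{av}[\mathbb E\Delta\Phi]\le-c_\lambda\varepsilon^2/2+o(\varepsilon^2).$$
The constant $c_\lambda$ does not depend on $T_0$, so taking $T_0\ge4/c_\lambda$ gives a contradiction. Together with Appendix E.2, this proves Lemma 4.3. ∎

### E.4 Proof of Lemma 4.4

Let $h_0\ge n^{-1/2}$ be the starting value of $\sqrt H+\varepsilon$, and follow the light component. For a small $\kappa$, put
$$\ell=2\sqrt{L/(nh_0)},\qquad Z=\sqrt w+\kappa\ell H/h_0^2,\qquad x=\bar h/h_0.$$
Then $Z_0\le\ell$. While $Z<1.2\ell$, Jensen's inequality and Proposition 4.1 give
$$\mathbb E\Delta Z\le\frac{4L}{n\ell}\big(Cx+\kappa C_1-\kappa c_1x^3\big).$$
The bracket is at most $-1$ if $x\ge C/\sqrt\kappa$. Otherwise it is at most $C/\sqrt\kappa$, and the increment of $\kappa\ell H/h_0^2$ has $L^2$ norm at most
$$C\sqrt{L/n}\,\big(\kappa^{1/4}+\sqrt{h_0/\kappa}\big).$$
Since $w\le6L/\sqrt n$, (6) gives $\mathbb P(|\Delta\sqrt w|\ge c/\sqrt n)\ge c$.

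Choose $\kappa$ small in terms of $L$. If $h_0$ is below a threshold $h_L$ depending on $L$, then Lemma B.4 applies with $\tau=\tau_0$. The claim follows because $n\ell^2\le4L/\varepsilon$.

If $h_0>h_L$, then $nw\le L/h_L$, and $\sum_i\pi_{ia}^2\le Cnw^2\le1/4$ for large $n$. The component is then empty after one step with probability $\prod_i(1-\pi_{ia})\ge e^{-3nw}\ge c_L$. ∎

### E.5 Proof of Theorem 3.3

Choose $B$ so that $\mathcal E_B$ fails with probability at most $\delta/4$, and condition on data in $\mathcal E_B$. By Proposition 4.1, after decreasing $c$, the fit stays in $\mathcal B$ until time $e^{cn}$ except with probability $e^{-cn}$. In $\mathcal B$, each ball $\{|D_j|\le r\}$ carries weight at least $w_j^*/2$, so $K\ge k$.

**Number of components.** Consider an iterate $G_t\in\mathcal B$, $t\ge1$, with $K>k$. While $H>C_2\varepsilon^2$, concavity gives $\mathbb E\Delta\sqrt H\le-cH\le-c\varepsilon^2$. So within $C\varepsilon^{-2}$ expected steps, either $\tau_0$ occurs or $H\le C_2\varepsilon^2$.

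By Lemmas 4.3 and 4.4, $\tau_0$ then occurs within $C_B\varepsilon^{-2}$ further steps with probability at least $c_B$. Restarting after each failure, by the strong Markov property, gives
$$\mathbb E\tau_0\le C_B\varepsilon^{-2}\le C_Bn/K.$$
Let $\tau_*$ be the first $t\ge1$ at which $K=k$ or the fit is outside $\mathcal B$. Summing over $K$ gives $\mathbb E\tau_*\le C_Bn\log(2K_0)$. By Markov's inequality, $\tau_*\le t_0/2$ except with probability $\delta/4$. Since $K$ never increases, the first claim follows.

**Accuracy.** If $G\in\mathcal B$ has $k$ components, each ball contains exactly one of them. Applying (1) to $\chi_j$ and $\chi_jD_j$ gives
$$|w_j-w_j^*|+|\mu_j-\mu_j^*|\le Ch.$$
Hence $M\le Ch^2$ and $H\asymp h^3$, and Proposition 4.1 becomes $\mathbb EH'\le(1-c)H+C_1\varepsilon^3$. Iterate this from $\tau_*$, on the event that $\tau_*\le t_0/2$ and the fit has not left $\mathcal B$. For $t\ge t_0$, the expectation of $H(G_t)$ on this event is at most $C_Bn^{-3/2}$. Markov's inequality gives the second claim.

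**Lower bound on the time.** For the split initialization, $H(G_0)=0$ and every corrected weight is at least $1/2$. Proposition 4.1 and $\bar h\ge\varepsilon$ give
$$\mathbb E\sum_{t<T\wedge\tau_0}\bar h_t^2\le CT\varepsilon^2.$$
By Lemma E.1, $|\mathbb E\Delta y|+\mathbb E(\Delta y)^2\le C\bar h^2$. Separating the drift from the martingale part,
$$\mathbb E|y_{T\wedge\tau_0}-y_0|\le C\big(T\varepsilon^2+\sqrt{T\varepsilon^2}\big).$$
At time $\tau_0$ some corrected weight is zero. Since $\varepsilon^2=(B^2+k+1)/n$, Markov's inequality and a union bound give $\mathbb P(\tau_0\le c_\delta n)\le\delta/2$. ∎
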